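# The Statistical Price of Compressed Communication in Federated Low-Rank Matrix Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated optimization aims to match the accuracy of pooled data while communicating little. We show that this can be impossible for low-rank matrix estimation, even with IID clients, unlimited rounds and unlimited local computation.

A $d\times d$ matrix of rank at most $r$ and Frobenius norm at most one is observed through $n\gtrsim\kappa rd$ Gaussian measurements with noise level $\sigma$. The measurement covariance is unknown and has eigenvalues in $[1/\kappa,1]$. Each of $N$ clients holds at most a small multiple of $d/(\kappa\log\kappa)$ measurements.

For every per-client upload budget between $\widetilde O(\kappa rd)$ bits and a small multiple of $d^2/(N^3r^3\kappa^2)$ bits, we prove that the minimax squared error is $\Theta(\min\{1,\kappa^2\sigma^2rd/n\})$. Pooling the data gives $O(\kappa\sigma^2rd/n)$. Corresponding lower bounds hold for identifying the rank and for multi-pass algorithms with limited memory.

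## 1 Introduction

Federated optimization trains a model on data that remain with their owners. Its methods are usually judged by how quickly they minimize a given objective. Chen et al. [1] follow this approach with LoSAC, which combines local steps with a running estimate of the global gradient. They apply its proximal version to nuclear-norm regularized matrix estimation, and their experiments report a small recovery error and the exact rank.

LoSAC transmits full $d\times d$ matrices, although the unknown has only about $rd$ parameters. Many other methods therefore send low-rank messages [8–11]. This raises two questions that convergence analysis does not answer. (1) *Recovery error.* Can a protocol with short messages, free to use any estimator, be as accurate as one that pools the data? (2) *Exact rank.* Can it identify the rank at the same signal strength?

For clients with few measurements, both answers are negative. The contributions are as follows.

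- **A lower bound for all protocols.** Consider Gaussian measurements whose unknown covariance has eigenvalues in $[1/\kappa,1]$. Suppose each client has at most $cd/(\kappa\log\kappa)$ measurements and uploads $b$ bits, where $(b+d)N^3r^3\kappa^2\le cd^2$. For $n\ge\kappa rd$, the worst-case squared error is then $\Omega(\min\{1,\kappa^2\sigma^2rd/n\})$. No complexity-theoretic conjecture is used.
- **The minimax rate over a wide range of budgets.** For $n\gtrsim\kappa rd$, a standard method attains this bound with $\widetilde O(\kappa rd)$ bits. When $N,r,\kappa=d^{o(1)}$ and $\sigma\ge d^{-O(1)}$, raising the budget from $d^{1+o(1)}$ to $d^{2-o(1)}$ bits therefore improves the error by at most a constant. Pooling improves it by a factor of order $\kappa$ whenever $\kappa^2\sigma^2rd/n\le1$.
- **Rank and memory.** Under the same restrictions, rank one cannot be told from rank two at singular values of order $\sqrt\kappa$ times those that suffice for pooled data. The error bound also applies to a single machine whose memory times number of passes is at most $b$.

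Section 2 discusses earlier work. Section 3 gives the model and two baseline algorithms. Section 4 states the lower bounds, and Section 5 concludes. The proofs are in the appendices.

**Mathematical notations.** $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ the spectral norm, and $\|\cdot\|_*$ the nuclear norm. $\Theta\otimes\Theta$ is the operator $W\mapsto\langle\Theta,W\rangle\Theta$. TV is total variation distance. The symbols $c,C$ denote positive absolute constants that may change between occurrences.

## 2 Related Work

### 2.1 Low-Rank Matrix Estimation

In our normalization, the nuclear-norm estimator has squared error $O(\kappa^2\sigma^2rd/n)$ [2]. Proximal gradient methods reach this accuracy at a linear rate [3]. Rank-constrained least squares saves a factor $\kappa$.

For sparse regression, Zhang, Wainwright and Jordan [4] showed that an analogous gap is unavoidable for polynomial-time estimators with sparse output, assuming $\mathrm{NP}\not\subset\mathrm{P/poly}$. Our hard instance has low measurement variance along the signal. This negative-spike construction comes from work on conditional hardness in sparse estimation [5–7]. We use it to obtain an unconditional communication bound.

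### 2.2 Communication in Federated Optimization

Zheng, Bellet and Gallinari [8] distribute the Frank–Wolfe method through power iterations. Low-rank messages also appear in [9–11].

On the lower-bound side, [12, 13] study the bits needed to solve a given optimization problem. Braverman et al. [14] bound the statistical error of distributed mean estimation and sparse regression. We borrow their strategy of changing one client's distribution at a time. Related memory bounds concern approximate null vectors [15], tensor PCA [16] and other high-dimensional problems [17, 18]. We know of no earlier result giving the last row of Table 1.

**Table 1.** Error in the model of Section 3, for $n\ge C\kappa rd$ and $\kappa^2\sigma^2rd/n\le1$.

| Method | Upload per client | Squared error |
|---|---|---|
| Pooled rank-constrained least squares | All local data | $O(\kappa\sigma^2rd/n)$ |
| Nuclear-norm proximal gradient [2, 3] | $d^2$ numbers per round | $O(\kappa^2\sigma^2rd/n)$ |
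| Restarted Frank–Wolfe, after [8] | $\widetilde O(\kappa rd)$ bits in total | $O(\kappa^2\sigma^2rd/n)$ |
| **Any protocol under Assumption 1** | Up to order $d^2/(N^3r^3\kappa^2)$ bits | $\Omega(\kappa^2\sigma^2rd/n)$ |

## 3 Estimation Algorithms

The ground truth $X_G\in\mathbb R^{d\times d}$ has rank at most $r$ and $\|X_G\|\le1$. Client $i\in\{1,\dots,N\}$ holds $n_i\ge1$ measurements
$$
y_{ij}=\langle D_{ij},X_G\rangle+\sigma e_{ij},\qquad D_{ij}\sim\mathcal N(0,\Sigma),\quad e_{ij}\sim\mathcal N(0,1).
$$
All $D_{ij}$ and $e_{ij}$ are independent, and $n=\sum_i n_i$. The covariance $\Sigma$ acts on $\mathbb R^{d\times d}$. It is unknown and satisfies $\kappa^{-1}I\preceq\Sigma\preceq I$. The parameters $r$, $\kappa\ge2$ and $\sigma>0$ are known.

**Definition 1.** In a *$b$-bit protocol*, clients write bits on a public board. The board and the shared randomness determine who writes next. Each bit is an arbitrary measurable function of the writer's data, the board and the randomness. On every input, each client writes at most $b$ bits in total. The server computes $\widehat X$ from the final board $\Pi$ and the randomness.

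Messages from the server are thus free, and neither rounds nor local steps are limited.

### 3.1 Naive Pooling

**Proposition 1.** Let $n\ge Crd$. With probability at least $0.9$, least squares on the pooled data over $\{X:\operatorname{rank}X\le r,\ \|X\|\le1\}$ satisfies
$$
\|\widehat X-X_G\|^2\le C\kappa\sigma^2rd/n .
$$

The limitation of this estimator is that client $i$ uploads about $n_id^2$ numbers.

### 3.2 Restarted Frank–Wolfe

Let $f_i(X)=\frac1{2n}\sum_j(\langle D_{ij},X\rangle-y_{ij})^2$ and $\lambda=C\sigma\sqrt{d/n}$. Algorithm 1 adds restarts and rounding to the method of [8]. The constant $C'$ is sufficiently large.

> **Algorithm 1.** Set $X_0=0$ and $\varepsilon=1$. While $\varepsilon\ge C'\kappa\sqrt r\,\lambda$:
>
> 1. Set $\alpha=\sqrt{2r}\,\varepsilon$ and $T=\lceil C'r\kappa\rceil$.
> 2. For $t=0,\dots,T-1$:
>    - **Clients** round the entries of $\nabla f_i(X_t)$ to multiples of $\lambda/(Nd)$. Let $G$ be the sum of the rounded matrices.
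>    - **Server and clients** use the power method to find unit vectors $u,v$ with $u^\top Gv\ge\|G\|_{\rm op}/2$.
>    - All parties set $X_{t+1}=(1-\eta_t)X_t+\eta_t(X_0-2\alpha uv^\top)$, where $\eta_t=2/(t+2)$.
> 3. Replace $X_0$ by a best rank-$r$ approximation of $X_T$, and halve $\varepsilon$.
>
> Output $X_0$.

**Proposition 2.** Let $n\ge C\kappa rd$ and $\mathcal L=\log(n+n/\sigma)$. Algorithm 1 can be run with $b=O(\kappa rd\,\mathcal L^4)$. With probability at least $0.9$,
$$
\|\widehat X-X_G\|^2\le C\min\{1,\kappa^2\sigma^2rd/n\}.
$$

Both propositions use standard techniques. They serve as benchmarks for the next section.

## 4 Theoretical Analysis

**Assumption 1.** For a sufficiently small absolute constant $c_0$:

- **A1.** Every client has $n_i\le c_0d/(\kappa\log\kappa)$.
- **A2.** The budget satisfies $(b+d)N^3r^3\kappa^2\le c_0d^2$.

In particular, A2 implies that $d$ is large, that $r,\kappa\le\sqrt d$, and that $N\le c_0d/(\kappa\log\kappa)$.

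### 4.1 What One Client Can Convey

Let $U,V$ be independent Haar elements of $SO(d)$, with first $r$ columns $U_r,V_r$. For $0<R^2\le\min\{1,\kappa\sigma^2\}$, set
$$
\Theta=U_rV_r^\top/\sqrt r,\qquad X_G=R\Theta,\qquad \Sigma=I-(1-1/\kappa)\,\Theta\otimes\Theta. \tag{1}
$$
The labels are IID $\mathcal N(0,v)$ with $v=R^2/\kappa+\sigma^2$, independently of $\Theta$. Given its label $y_{ij}$, a measurement matrix has law $\mathcal N(Ry_{ij}\Theta/(\kappa v),\Gamma_\Theta)$, where
$$
\Gamma_\Theta=I-(1-\nu)\Theta\otimes\Theta,\qquad \nu=\frac{\sigma^2}{\kappa v}\in\Big[\frac1{2\kappa},\frac1\kappa\Big].
$$

Fix all labels. Apply to client $i$'s list of matrices an $n_i\times n_i$ orthogonal transformation with first row $y_i/\|y_i\|$. Given $\Theta$, this produces independent matrices
$$
S_i\sim\mathcal N(a_i\Theta,\Gamma_\Theta),\qquad Z_{i,1},\dots,Z_{i,n_i-1}\sim\mathcal N(0,\Gamma_\Theta),\qquad a_i=\frac{R\|y_i\|}{\kappa v}.
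$$
The matrices $S=(S_1,\dots,S_N)$ carry the correlation between measurements and labels. The remaining matrices reveal $\Theta$ only through their covariance.

Call this law $P$. Let $Q$ be the law in which all $Z_{i,j}$ are replaced by independent standard Gaussian matrices. Let $P_i$ be the law in which this is done for every client except $i$. A protocol can be run under each law by undoing the orthogonal transformations.

**Lemma 1.** There is an absolute constant $c_1>0$ with the following property. Suppose Assumption 1 holds and $\|a\|^2\le c_1rd$. For every deterministic $b$-bit protocol and every $i$, the laws of $(\Theta,S,\Pi)$ satisfy
$$
\mathrm{TV}(P_i,Q)\le Cr\left(\frac{\kappa^2(b+d)}{d^2}\right)^{1/3}.
$$

The proof shows that the posterior of $\Theta$ changes slowly with the client's data. After one coordinate of each matrix is fixed, bounded posterior expectations have Lipschitz constant about $1/d$ on typical data. Conditioning on $b$ bits can therefore move them by only about $\sqrt b/d$.

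### 4.2 Recovery Error

**Theorem 1.** Under Assumption 1, every $b$-bit protocol has an instance $(X_G,\Sigma)$ on which, with probability at least $0.9$,
$$
\|\widehat X-X_G\|^2\ge c\min\Big\{1,\ \kappa\sigma^2,\ \frac{\kappa^2\sigma^2rd}{n}\Big\}.
$$

Combining this with Proposition 2 determines the minimax rate.

**Corollary 1.** Suppose Assumption 1 holds, $n\ge C\kappa rd$, and $b\ge C\kappa rd\,\mathcal L^4$. The smallest squared error that a $b$-bit protocol can guarantee with probability $2/3$ on every instance is
$$
\Theta\big(\min\{1,\kappa^2\sigma^2rd/n\}\big).
$$

These hypotheses are compatible. Fix $r,\kappa,\sigma$, take $N$ a large multiple of $r\kappa^2\log\kappa$, and take each $n_i$ as large as A1 allows. As $d\to\infty$, the corollary covers all budgets from order $d\log^4d$ to order $d^2$.

All clients in (1) have the same distribution. Correcting the drift caused by heterogeneous data therefore cannot remove the gap.

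### 4.3 Identifying the Exact Rank

An estimate with error at most $\varepsilon$ identifies the rank if every nonzero singular value of $X_G$ exceeds $2\varepsilon$: one counts the estimated singular values above $\varepsilon$. For $r=2$ and $n\ge C\kappa d$, pooling thus succeeds at singular values $C\sigma\sqrt{\kappa d/n}$. Algorithm 1 succeeds at $C\kappa\sigma\sqrt{d/n}$. The larger order is necessary.

**Theorem 2.** Let Assumption 1 hold with $r=2$. Suppose $X_G$ is promised to have rank one or two, with all nonzero singular values at least
$$
c\min\{1,\ \sigma\sqrt\kappa,\ \kappa\sigma\sqrt{d/n}\}.
$$
Every $b$-bit protocol reports the wrong rank with probability at least $0.4$ on some such instance.

### 4.4 Limited Memory

**Corollary 2.** Consider an algorithm that makes $p$ passes over the $n$ measurements in a fixed order. It keeps $w$ bits between measurements and computes its output from its final state. Put $m=\lfloor c_0d/(\kappa\log\kappa)\rfloor$. If $m\ge1$ and A2 holds with $N=\lceil n/m\rceil$ and $b=pw$, the bound of Theorem 1 applies to this algorithm.

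To see this, divide the stream among $N$ clients and let each publish the memory state at the end of its segment.

## 5 Conclusion

For clients with few Gaussian measurements and an unknown covariance, we determined the minimax error of federated low-rank estimation over the range of budgets in Corollary 1. In that range, no change of estimator, local solver or compression scheme removes the extra factor $\kappa$ in the nuclear-norm guarantee.

The lower bound stops below $d^2$ bits per client. It therefore does not cover protocols that exchange uncompressed matrices, including LoSAC as stated in [1]. Whether a few such exchanges can achieve the pooled rate remains open, as does the case of clients larger than A1 allows.

## Appendix A. Useful Lemmas

Give $SO(d)^2$ the Frobenius metric, and view $\Theta$ as a function on it. Let $J=\operatorname{diag}(I_r,0)$. Unit-speed geodesics have the form $(Ue^{xA},Ve^{xB})$, with $A,B$ skew-symmetric and $\|A\|^2+\|B\|^2=1$. At $x=0$,
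$$
\dot\Theta=U(AJ-JB)V^\top/\sqrt r,\qquad \ddot\Theta=U(A^2J-2AJB+JB^2)V^\top/\sqrt r.
$$
Hence, for every fixed matrix $W$,
$$
\|\dot\Theta\|_*\le\sqrt2,\qquad \|\ddot\Theta\|_*\le\frac2{\sqrt r},\qquad \|\nabla\langle W,\Theta\rangle\|^2\le\frac{\|WV_r\|^2+\|W^\top U_r\|^2}{r}. \tag{2}
$$

Call a probability measure *regular* if its Haar density is proportional to $e^{-H}$, where $H$ is a smooth function of $\Theta$ and $\ddot H\ge-d/8$ along unit-speed geodesics.

The Ricci curvature of $SO(d)^2$ is $(d-2)/4$. For $d\ge20$, the Bakry–Émery criterion therefore gives every regular measure a logarithmic Sobolev inequality with constant $O(1/d)$ [19, Section 4.4]. By [20], for Lipschitz $f$ and $p\ge2$,
$$
\|f-\mathbb Ef\|_{L^p}\le C\sqrt{p/d}\,\big\|\,\|\nabla f\|\,\big\|_{L^p}. \tag{3}
$$
The case $p=2$ is the Poincaré inequality.

A regular measure is also invariant under $(U_r,V_r)\mapsto(-U_r,-V_r)$. Here one further column is negated if needed to preserve the determinant. We call this the *sign symmetry*.

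**Lemma 2.** Under a regular measure, let $\bar\Theta=\mathbb E\Theta$. Let $\rho$ be the inner product of two independent copies of $\Theta$. For every $W$ and $p\ge2$:

- (a) $\mathbb E\|WV_r\|^2+\mathbb E\|W^\top U_r\|^2\le Cr\|W\|^2/d$, and $\|\bar\Theta\|^2\le Cr/d$.
- (b) $\|\langle W,\Theta-\bar\Theta\rangle\|_{L^p}\le Cp\|W\|/d$.
- (c) $\|\rho-\|\bar\Theta\|^2\|_{L^p}\le Cp/d$. If $r^2\le d$, then $\mathbb Ee^{cd\rho^2}\le C$.

*Proof.* For a unit vector $x$, each coordinate of $U_r^\top x$ is 1-Lipschitz and has mean zero by sign symmetry. Thus $\mathbb E\|U_r^\top x\|^2\le Cr/d$, and likewise for $V_r$. This proves the first part of (a). Cauchy–Schwarz gives $\|\bar\Theta\|_{\rm op}\le C\sqrt r/d$, which proves the second.

For (b), let $\|W\|=1$. The function $\|WV_r\|/\sqrt r$ is 1-Lipschitz. By (a) and (3), its $L^p$ norm is at most $C\sqrt{p/d}$. The same holds for $\|W^\top U_r\|/\sqrt r$. Now apply (2) and (3) to $\langle W,\Theta\rangle$.

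For (c), write
$$
\rho-\|\bar\Theta\|^2=\langle\Theta-\bar\Theta,\Theta'\rangle+\langle\bar\Theta,\Theta'-\bar\Theta\rangle
$$
and apply (b) conditionally. Thus $d(\rho-\|\bar\Theta\|^2)$ is subexponential with an absolute constant. The last claim follows from $d\rho^2\le2d\|\bar\Theta\|^4+4d\,|\rho-\|\bar\Theta\|^2|$. ∎

Put $\beta=1/\nu-1\in[\kappa/2,2\kappa]$ and $\theta=1-\nu$. For a scalar $a$, the density of $\mathcal N(a\Theta,\Gamma_\Theta)$ relative to the standard Gaussian is
$$
\nu^{-1/2}\exp\{at-a^2/2-\beta(t-a)^2/2\},\qquad t=\langle D,\Theta\rangle.
$$
Take two such densities, with the same $a$ and with $\langle\Theta,\Theta'\rangle=\rho$. A two-dimensional Gaussian integral shows that their product has expectation
$$
(1-\theta^2\rho^2)^{-1/2}\exp\Big\{\frac{a^2\rho}{1+\theta\rho}\Big\}\le\exp\{a^2\rho+\rho^2\log\kappa\}. \tag{4}
$$
The inequality uses $\rho/(1+\theta\rho)\le\rho$, convexity of $x\mapsto-\log(1-\theta^2x)$, and $1-\theta^2\ge\kappa^{-2}$.

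For $k\le d$, define the closed convex set
$$
\mathcal G_k=\Big\{(Z_1,\dots,Z_k):\ \Big\|\sum_jz_jZ_j\Big\|_{\rm op}\le C_0\sqrt d\,\|z\|\ \text{ for all }z\in\mathbb R^k\Big\}.
$$

**Lemma 3.** For a large absolute constant $C_0$, independent standard Gaussian matrices lie in $\mathcal G_k$ with probability at least $1-e^{-d}$. If $\|a\|^2\le rd$, then $S\in\mathcal G_N$ with probability at least $1-2e^{-d}$.

*Proof.* For unit vectors $z,x,x'$, the variable $\sum_jz_jx^\top Z_jx'$ is standard Gaussian. A union bound over $1/6$-nets of the three spheres proves the first claim.

For the second, write $S_i=G_i+(a_i-(1-\sqrt\nu)\langle G_i,\Theta\rangle)\Theta$ with standard Gaussian $G_i$. Since $\|\Theta\|_{\rm op}=r^{-1/2}$, the added terms contribute at most $(\|a\|+3\sqrt d)\|z\|/\sqrt r$, except with probability $e^{-d}$. Enlarge $C_0$ accordingly. ∎

## Appendix B. Proof of Lemma 1

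Let $k=n_i-1$. The case $k=0$ is trivial. Write $Z=(Z_1,\dots,Z_k)$ for client $i$'s remaining matrices, and let $\gamma$ be the standard Gaussian law of $Z$. Put
$$
M=\sum_la_lS_l,\qquad t=(\langle S_l,\Theta\rangle)_{l\le N},\qquad \tau=(\langle Z_j,\Theta\rangle)_{j\le k}.
$$

### Step 1: Replace the posteriors by regular measures

Let $\ell=c_2\sqrt d/\kappa$. Choose a smooth, nondecreasing, concave function $\chi$ on $[0,\infty)$ that equals the identity on $[0,\ell]$ and is at most $2\ell$. In any dimension, define $\phi(x)=\int_0^{\|x\|}\chi$. Then
$$
0\preceq\nabla^2\phi\preceq I,\qquad \|\nabla\phi(x)\|\le\min\{\|x\|,2\ell\}.
$$
Moreover, $\phi(x)=\|x\|^2/2$ for $\|x\|\le\ell$, and $\ell^2/2\le\phi(x)\le\|x\|^2/2$ otherwise.

Let $\pi_Z$ have Haar density proportional to $e^{-H}$, where
$$
H=-\langle M,\Theta\rangle+\beta\phi(t-a)+\beta\phi(\tau).
$$
Write $\pi_0$ for the case $Z=0$. If $S\in\mathcal G_N$ and $Z\in\mathcal G_k$, convexity of $\phi$ and (2) give
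$$
\ddot H\ge-\frac2{\sqrt r}\,C_0\sqrt d\,(\|a\|+4\beta\ell)\ge-2C_0(\sqrt{c_1}+8c_2)d\ge-d/8
$$
for small $c_1,c_2$. Hence $\pi_Z$ is regular.

Choose $c_0$ small after $c_2$. Assumption 1 then gives, for $j\in\{k,N\}$,
$$
\nu^{-j/2}e^{-\beta\ell^2/2}\le\exp\{j\log\kappa-c_2^2d/(4\kappa)\}\le d^{-3}. \tag{5}
$$

The joint density of $(U,V,S)$, relative to Haar and Gaussian measure, is
$$
\nu^{-N/2}\exp\{\langle M,\Theta\rangle-\|a\|^2/2-\beta\|t-a\|^2/2\}.
$$
Replacing $\|t-a\|^2/2$ by $\phi(t-a)$ increases this density. By (5), it adds total mass at most $d^{-3}$. Consequently,
$$
\mathbb E_S\,\mathrm{TV}\big(\operatorname{Law}(U,V\mid S),\pi_0\big)\le d^{-3}. \tag{6}
$$

At a cost of $O(d^{-3})$, we may therefore fix $S\in\mathcal G_N$ and draw $\Theta$ from $\pi_0$ under both $P_i$ and $Q$. We also fix the other clients' remaining matrices, which are independent of $(\Theta,S,Z)$ under both laws. The transcript is now a function $\Pi(Z)$ with at most $2^b$ values.

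Let $\bar\Theta_0=\mathbb E_{\pi_0}\Theta$. Choose a unit matrix $\Xi$ whose span contains $\bar\Theta_0$, and let $\mathsf P$ be the projection onto $\Xi^\perp$. Define
$$
s=\nabla\phi(\tau),\qquad \Lambda(Z)=1+d\,\|\mathsf P\,\mathbb E_{\pi_Z}\Theta\|+\|\mathbb E_{\pi_Z}s\|.
$$

### Step 2: Bound the sensitivity of the posterior

Fix $Z\in\mathcal G_k$. Take a direction $\Delta=(\Delta_1,\dots,\Delta_k)$ with $\Delta_j\perp\Xi$ and $\sum_j\|\Delta_j\|^2=1$. All expectations in this step are under $\pi_Z$. Set
$$
\delta=(\langle\Delta_j,\Theta\rangle)_{j\le k},\qquad T=\sum_js_j\Delta_j,\qquad h=\langle s,\delta\rangle=\langle T,\Theta\rangle.
$$
For a function $g(\Theta)$, differentiating with respect to $Z$ gives
$$
\partial_\Delta\mathbb Eg=-\beta\operatorname{Cov}(g,h). \tag{7}
$$
We bound $\operatorname{Var}h$ by three applications of the Poincaré inequality. Lemma 2(b) and $\Delta_j\perp\Xi$ first give
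$$
\mathbb E\|\delta\|^2\le C\Lambda^2/d^2. \tag{8}
$$

*First application.* By (2) and $Z\in\mathcal G_k$, the map $(U,V)\mapsto s$ is $C\sqrt d$-Lipschitz. Hence $\operatorname{Cov}(s)\preceq CI$. It follows that $\mathbb Ess^\top\preceq C\Lambda^2I$, and so $\mathbb E\|T\|^2\le C\Lambda^2$.

*Second application.* The matrix $TV_r$ has mean zero by sign symmetry. Differentiate $s$ and $V_r$ separately. The sum of the squared gradient norms of the entries of $TV_r$ is at most
$$
Cd\sum_j\|\Delta_jV_r\|^2+2r\|T\|^2.
$$
By Lemma 2(a), this has expectation at most $Cr\Lambda^2$. The same argument applies to $T^\top U_r$. Therefore
$$
\mathbb E\|TV_r\|^2+\mathbb E\|T^\top U_r\|^2\le Cr\Lambda^2/d. \tag{9}
$$

*Third application.* The product rule and (2) give
$$
\|\nabla h\|^2\le Cd\|\delta\|^2+\frac2r\big(\|TV_r\|^2+\|T^\top U_r\|^2\big).
$$
Together with (8) and (9), this yields $\operatorname{Var}h\le C\Lambda^2/d^2$.

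We conclude that, whenever $|g|\le1$,
$$
|\partial_\Delta\mathbb Eg|\le C\kappa\Lambda/d,\qquad |\partial_\Delta\Lambda|\le C\kappa\Lambda/d. \tag{10}
$$
The first bound follows from (7). For the second, understood for one-sided derivatives, apply (7) to $d\langle W,\Theta\rangle$ and $\langle z,s\rangle$ with unit $W,z$. Both have variance $O(1)$. The explicit dependence of $s$ on $Z$ adds the term $\mathbb E[\nabla^2\phi(\tau)\delta]$, whose norm is at most $C\Lambda/d$ by (8).

### Step 3: Show that $\Lambda$ is usually small

Let
$$
L=\nu^{-k/2}e^{-\beta\|\tau\|^2/2},\qquad \widetilde L=\nu^{-k/2}e^{-\beta\phi(\tau)},\qquad w(Z)=\int\widetilde L\,d\pi_0.
$$
Thus $L$ is the density of $Z$ given $\Theta$ under $P_i$, relative to $\gamma$. Also $d\pi_Z=\widetilde L\,d\pi_0/w$.

Let $\rho$ be the inner product of two independent draws from $\pi_0$, and put $K=(1-\theta^2\rho^2)^{-k/2}$. By (4) and A1,
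$$
K\le e^{c_0d\rho^2},\qquad 0\le K-1\le d\rho^2e^{c_0d\rho^2}.
$$
Lemma 2(c) and Cauchy–Schwarz now give
$$
\begin{aligned}
\mathbb E_\gamma\Big(\int L\,d\pi_0-1\Big)^2&=\mathbb E(K-1)\le Cr^2/d,\\
\mathbb E_\gamma\Big\|\int L\Theta\,d\pi_0-\bar\Theta_0\Big\|^2&=\mathbb E[\rho(K-1)]\le Cr^3/d^2,\\
\mathbb E_\gamma\Big\|\int L\tau\,d\pi_0\Big\|^2&\le k\,\mathbb E[|\rho|K]\le Cr.
\end{aligned} \tag{11}
$$
For the last line, let $L',\tau'$ belong to the second draw. Under the probability measure $LL'\,d\gamma/K$, each pair $(\tau_j,\tau'_j)$ is centered Gaussian. Its covariance has eigenvectors $(1,\pm1)$ and eigenvalues $(1\pm\rho)/(1+\beta(1\pm\rho))$. Its off-diagonal entry is therefore at most $|\rho|$ in absolute value.

By (5),
$$
\mathbb E_\gamma\int(\widetilde L-L)\,d\pi_0\le d^{-3},\qquad \mathbb E_\gamma\int\|\widetilde Ls-L\tau\|\,d\pi_0\le2\sqrt k\,d^{-3}. \tag{12}
$$
When $w\ge1/2$, the identity $\mathsf P\bar\Theta_0=0$ gives
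$$
\Lambda\le1+2d\Big\|\int\widetilde L\Theta\,d\pi_0-\bar\Theta_0\Big\|+2\Big\|\int\widetilde Ls\,d\pi_0\Big\|.
$$
For $\Lambda_*\ge2$, let $\mathcal T=\{Z\in\mathcal G_k:\Lambda(Z)\le\Lambda_*\}$. Markov's inequality, Lemma 3, (11) and (12) show that
$$
\mathrm{err}(Z):=\int(\widetilde L-L)\,d\pi_0+|w-1|+2\cdot\mathbf 1_{Z\notin\mathcal T}
$$
satisfies
$$
\mathbb E_\gamma\,\mathrm{err}\le C\big(r/\sqrt d+r^3/\Lambda_*^2\big). \tag{13}
$$

### Step 4: Use the bit budget

Put $\xi=(\langle Z_j,\Xi\rangle)_{j\le k}$. For $|g|\le1$, consider the function
$$
Z\mapsto\min\{1,\Lambda_*/\Lambda(Z)\}\,\mathbb E_{\pi_Z}g.
$$
Each slice of $\mathcal G_k$ with $\xi$ fixed is convex. By (10), this function is $C\kappa\Lambda_*/d$-Lipschitz on each slice. Extend it to all $Z$ with the same $\xi$ by McShane's formula, and truncate to $[-1,1]$. Use the value zero if the slice is empty.

Call the result $\psi_g$. It equals $\mathbb E_{\pi_Z}g$ on $\mathcal T$. Hence, for all $g$ and $Z$,
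$$
\Big|\int Lg\,d\pi_0-\psi_g(Z)\Big|\le\mathrm{err}(Z). \tag{14}
$$

A test function of $(\Theta,\Pi)$ bounded by one is a family $(g_\omega)$ of at most $2^b$ such functions. Conditionally on $\xi$, Gaussian concentration and the sub-Gaussian maximal inequality give
$$
\mathbb E_\gamma\max_\omega\big|\psi_{g_\omega}-\mathbb E_\gamma[\psi_{g_\omega}\mid\xi]\big|\le C\kappa\Lambda_*\sqrt{b+1}/d. \tag{15}
$$

It remains to remove the conditioning. The function $\mathbb E_\gamma[L\mid\xi]$ is the density of $\mathcal N(0,(1-\theta\langle\Theta,\Xi\rangle^2)I_k)$ relative to $\mathcal N(0,I_k)$. These laws are within total variation $C\sqrt k\,\langle\Theta,\Xi\rangle^2$. By Lemma 2,
$$
\mathbb E_\gamma\int\big|\mathbb E_\gamma[L\mid\xi]-1\big|\,d\pi_0\le Cr/\sqrt d. \tag{16}
$$

Combine (13), (15) and (16) with (14) and its conditional expectation given $\xi$. This gives
$$
\mathbb E_\gamma\max_\omega\Big|\int(L-1)g_\omega\,d\pi_0\Big|\le C\Big(\frac r{\sqrt d}+\frac{r^3}{\Lambda_*^2}+\frac{\kappa\Lambda_*\sqrt{b+1}}d\Big).
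$$
The expectations of the test function under $P_i$ and $Q$ differ by $\mathbb E_\gamma\int(L-1)g_{\Pi(Z)}\,d\pi_0$. The left side bounds this difference.

Finally, put $x=\kappa^2(b+d)/d^2\in[1/d,c_0]$ and choose $\Lambda_*=rx^{-1/6}$. Each term on the right is $O(rx^{1/3})$. ∎

## Appendix C. Proof of Theorem 1

Use the random instance (1) with
$$
R^2=\min\Big\{1,\ \kappa\sigma^2,\ \frac{c_1\kappa^2\sigma^2rd}{100n}\Big\}.
$$
We have $\mathbb E\|a\|^2=nR^2/(\kappa^2v)\le c_1rd/100$. Thus $\|a\|^2\le c_1rd$ with probability at least $0.99$. Fix such labels, and fix the protocol's randomness.

Given $(\Theta,S)$, the clients' remaining data are independent. The inputs that produce a given transcript $\omega$ form a product set. Hence, conditionally on $(\Theta,S)$,
$$
\frac{P(\omega)}{Q(\omega)}=\prod_ix_i,\qquad x_i=\frac{P_i(\omega)}{Q(\omega)}.
$$
For nonnegative numbers, $(1-\prod_ix_i)_+\le\sum_i(1-x_i)_+$. Take expectations under $Q$ and apply Lemma 1. The laws of $(\Theta,S,\Pi)$ then satisfy
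$$
\mathrm{TV}(P,Q)\le\sum_i\mathrm{TV}(P_i,Q)\le Cc_0^{1/3}\le0.01. \tag{17}
$$

Under $Q$, the estimate $\widehat X$ is independent of $\Theta$ given $S$. By (6) and Lemma 3, we may take the conditional law of $\Theta$ to be regular, at a cost of $O(d^{-3})$.

If $\|\widehat X-R\Theta\|\le R/2$, then $\langle\Theta,\widehat X/\|\widehat X\|\rangle\ge1/3$. By Lemma 2 and Markov's inequality, this has $Q$-probability $O(r/d)$.

Adding the exceptional probabilities, $\|\widehat X-X_G\|\le R/2$ has probability at most $0.1$ under the true model. This is an average over $\Theta$, so the bound holds for some fixed $\Theta$. ∎

## Appendix D. Proof of Theorem 2

Use (1) with $r=1$ and with $r=2$. In both cases take
$$
R^2=\min\{1,\ \kappa\sigma^2,\ c_3\kappa^2\sigma^2d/(100n)\},
$$
where $c_3\le c_1$ is small. All nonzero singular values are at least $R/\sqrt2$. The labels have the same law in the two cases, and $\|a\|^2\le c_3d$ with probability at least $0.99$. Fix such labels.

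By (4), the $\chi^2$ divergence of the marginal law of $S$ from the standard Gaussian is at most
$$
\mathbb E\exp\{(\|a\|^2+N\log\kappa)|\rho|\}-1,
$$
where $\rho$ is computed under Haar measure. This measure is regular and has $\bar\Theta=0$. Lemma 2(c) therefore bounds the divergence by $C(c_3+c_0)$.

For small constants, the two laws of $S$ are within total variation $0.05$. Under $Q$, the transcript is generated from $S$ by the same random mechanism for both ranks. Applying (17) twice and restoring the exceptional labels shows that the true laws of the server's view are within total variation $0.08$. The two average error probabilities thus sum to at least $0.92$. ∎

## Appendix E. Proofs of Propositions 1 and 2

Write $\mathcal A\Delta=(\langle D_{ij},\Delta\rangle)_{i,j}$, and let $e$ be the vector of noise variables.

### Proposition 1

Let $\mathcal K$ be the set of unit vectors $\Sigma^{1/2}\Delta/\|\Sigma^{1/2}\Delta\|$ with $\Delta\ne0$ of rank at most $2r$. After factoring $\Delta$, each measurement is a quadratic polynomial in $q=4rd$ parameters. Any $p\ge q$ such polynomials have at most $(Cp/q)^q$ sign patterns [21]. Hence the homogeneous halfspaces with normals in $\mathcal K$ have VC dimension $O(rd)$.

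Two such halfspaces disagree on a set of Gaussian measure equal to their angle divided by $\pi$. The VC covering bound therefore gives $\epsilon$-nets of $\mathcal K$ of size $(C/\epsilon)^{Crd}$. By Dudley's inequality, $\mathcal K$ has Gaussian width $O(\sqrt{rd})$.

Apply the matrix deviation inequality to $\mathcal A$, and the width bound conditionally on $e$; see [22, Chapters 8 and 9] for these tools. With probability at least $0.9$, every $\Delta$ of rank at most $2r$ satisfies
$$
\|\mathcal A\Delta\|\ge\tfrac12\sqrt n\,\|\Sigma^{1/2}\Delta\|,\qquad \langle e,\mathcal A\Delta\rangle\le C\sqrt{nrd}\,\|\Sigma^{1/2}\Delta\|.
$$
For $\Delta=\widehat X-X_G$, optimality gives $\|\mathcal A\Delta\|^2\le2\sigma\langle e,\mathcal A\Delta\rangle$. Thus $\|\Delta\|^2\le\kappa\|\Sigma^{1/2}\Delta\|^2\le C\kappa\sigma^2rd/n$. ∎

### Proposition 2

*Accuracy.* We use the restricted curvature bounds for Gaussian matrix regression from [3]. With probability $1-e^{-cn}$, every $\Delta$ satisfies
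$$
\frac{\|\Delta\|^2}{2\kappa}-\frac{Cd}n\|\Delta\|_*^2\le\frac{\|\mathcal A\Delta\|^2}n\le2\|\Delta\|^2+\frac{Cd}n\|\Delta\|_*^2. \tag{18}
$$
Since $\Sigma\preceq I$, Gaussian comparison also gives $\|\sigma\mathcal A^*e/n\|_{\rm op}\le\lambda$ with probability at least $0.99$.

Put $F(X)=\|\mathcal A(X-X_G)\|^2/(2n)$. Then $\|G-\nabla F(X_t)\|_{\rm op}\le2\lambda$ at every step.

Suppose a stage starts with $\|X_0-X_G\|\le\varepsilon$, so that $\|X_0-X_G\|_*\le\alpha$. The matrix $Y=X_0-2\alpha uv^\top$ satisfies
$$
\langle G,Y-X_G\rangle\le0,\qquad \|Y-X_G\|_*\le3\alpha,\qquad \|Y-X_t\|_*\le4\alpha.
$$
Convexity and the upper bound in (18) give
$$
F(X_{t+1})\le(1-\eta_t)F(X_t)+6\eta_t\lambda\alpha+24\eta_t^2\alpha^2.
$$
By induction, $F(X_T)\le6\lambda\alpha+96\alpha^2/(T+2)$. Since $\|X_T-X_G\|_*\le3\alpha$, the lower bound in (18) yields
$$
\|X_T-X_G\|^2\le C\kappa\big(\lambda\alpha+\alpha^2/T+d\alpha^2/n\big)\le\varepsilon^2/16.
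$$
Rank-$r$ truncation at most doubles the error, so the next stage starts with error at most $\varepsilon/2$. The stopping rule gives the stated accuracy.

*Communication.* There are $O(r\kappa\mathcal L)$ calls to the power method. If any call is made, then $\sigma\le\sqrt n$, and with probability $0.99$ all data entries are polynomially bounded in $n$. The rounded gradients then have $O(\mathcal L)$-bit integer entries in units of the grid.

For each call, draw a shared Gaussian vector, scale it by $e^{C\mathcal L}$, and round it to an integer vector $z$. With overall probability $0.99$, every such vector has normalized overlap $e^{-O(\mathcal L)}$ with a top right singular vector of the corresponding $G$.

Take $v\propto(G^\top G)^qz$ and $u\propto Gv$; any unit vectors suffice if $G=0$. The numbers $m_j=z^\top(G^\top G)^jz$ form a log-convex sequence. Hence
$$
(u^\top Gv)^2=\frac{m_{2q+1}}{m_{2q}}\ge\Big(\frac{m_{2q+1}}{m_0}\Big)^{1/(2q+1)}\ge\frac{\|G\|_{\rm op}^2}4
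$$
for some $q=O(\mathcal L)$.

Perform these products exactly in integers. Each call uploads $O(\mathcal L)$ vectors per client, each with $d$ entries of $O(\mathcal L^2)$ bits. The total is $O(\kappa rd\,\mathcal L^4)$ bits per client. Halting when this budget would be exceeded makes the bound hold on every input. ∎
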